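# The evaluation complexity of sensitivity information in smooth nonconvex programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Lagrange multipliers are meant to predict how the objective value responds when constraints are relaxed. For a local method on a nonconvex problem the prediction can fail, because the method may jump between local solutions. We determine the cost of making it correct. The task is to return ε-KKT pairs, for all right-hand sides of $k$ constraints in a unit cube, whose multipliers integrate to the objective values up to $2\varepsilon^2$.

We consider problems with Lipschitz gradients, a feasible starting point, and bounded values and gradients on the initial level sets. For fixed $k$ and unrestricted dimension, the task requires $\Theta(\varepsilon^{-(2k+2)})$ gradient evaluations under a uniform Mangasarian–Fromovitz condition. It requires $\Theta(\varepsilon^{-(k+2)})$ when the nearly active gradients are also uniformly linearly independent. In both cases one KKT pair costs only $\Theta(\varepsilon^{-2})$.

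One deterministic algorithm attains both bounds. It can be run without derivatives at $n+1$ times the cost. The lower bounds hold for randomized methods and linear constraints, even if the method is asked about only one right-hand side per run.

**Keywords:** Sensitivity analysis, progressive barrier, trade-off curve, Lagrange multipliers, constraint qualification, oracle complexity.

# 1 Introduction

In [1], Audet and Dennis introduced the progressive barrier, which retains undominated infeasible points and lowers a threshold on their constraint violation. One of their reasons for retaining such points is that they show how the solution depends on the constraints. Their analysis establishes stationarity of limit points, and leaves this sensitivity information without a guarantee. Its practical use was developed in [2].

We ask what such a guarantee costs. Consider the family of problems

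$$\min_{x\in\Omega(b)} f(x),\qquad \Omega(b)=\{x\in\mathbb R^n: c_j(x)\le b_j,\ j\in J\},\tag{1}$$

where $J=\{1,\dots,m\}$, $1\le k\le m$, and $b\in B=[0,1]^k\times\{0\}^{m-k}$. The nominal problem has $b=0$, and the first $k$ constraints may be relaxed.

For global solutions, envelope theorems and perturbation theory relate multipliers to slopes of the optimal value [5, 11, 14]; see [4] for a recent nonsmooth treatment. Global solutions are generally out of reach, however. Branches of local solutions may end, and a method that follows one must then jump [13]. The multipliers do not register the jump.

We therefore ask for local solutions $x(b)$ and multipliers $\lambda(b)$ satisfying

$$f(x(b^1))-f(x(b^0))\approx-\int_{b^0}^{b^1}\lambda(b)^Tdb$$

along every Lipschitz path in $B$. We call this a *sensitivity map*. Under the smoothness, boundedness and feasibility assumptions of Section 2.1, and with no restriction on $n$, we prove the following.

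- A sensitivity map of accuracy ε can be computed with a number of gradient evaluations independent of $n$ and $m$. No convexity, second-order condition or strict complementarity is needed.
- The optimal cost depends on the constraint qualification. It is $\Theta(\varepsilon^{-(2k+2)})$ under a uniform Mangasarian–Fromovitz condition, the smooth counterpart of the hypertangent condition in [1]. Uniform linear independence lowers it to $\Theta(\varepsilon^{-(k+2)})$.
- For $k=1$ these costs are $\varepsilon^{-4}$ and $\varepsilon^{-3}$. A monotone trade-off curve whose slopes are multipliers almost everywhere costs only $\varepsilon^{-2}$. The difference is the cost of removing the jumps.
- The lower bounds also apply to a single run of any solver whose values are nearly continuous in $b$. At a fixed small accuracy, such a solver needs exponentially many evaluations in $k$, even for bound constraints and $O(k)$ variables.

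The closest complexity results known to us concern one stationary or KKT point [6, 7], solution paths of convex problems [12], or Pareto criticality in direct search [9]. They do not require local solutions of different nonconvex problems to agree with one another's multipliers.

Our algorithm uses the convex upper models of the moving balls method [3]. It optimizes exactly over a fixed collection of models, an idea with a counterpart in the maximal-in-range mechanisms of [15]. That literature also contains black-box impossibility results for monotone algorithms [8]. One of our counting arguments adapts a device from the approximation of convex bodies [10]. The lower bounds use chains and random rotations as in [7], together with a new construction that hides each passage between local solutions at an unknown right-hand side.

Section 2 defines the task and the algorithm, and Section 3 proves the upper bounds. Section 4 proves the lower bounds and collects the results in a hierarchy.

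# 2 An algorithm with an incumbent for every barrier

## 2.1 Assumptions

All constraints are open in the sense of [1], so the functions may be evaluated anywhere. Norms without a subscript are Euclidean. Given a starting point $x_0$, let
$$\mathcal L(b)=\{x\in\Omega(b):f(x)\le f(x_0)\}.$$
The assumptions involve one known constant $\kappa\ge1$.

**A1:** The gradients of $f$ and of each $c_j$ are 1-Lipschitz on $\mathbb R^n$, and $x_0\in\Omega(0)$. For all $b\in B$ and $x\in\mathcal L(b)$, we have $f(x)\ge f(x_0)-\kappa$, and $\nabla f(x)$ and each $\nabla c_j(x)$ have norm at most κ.

**A2:** For all $b\in B$ and $x\in\mathcal L(b)$, there is a $v$ with $\|v\|\le1$ and $c_j(x)+\nabla c_j(x)^Tv\le b_j-1/\kappa$ for all $j\in J$.

**A3:** For all $b\in B$ and $x\in\mathcal L(b)$, we have $\|\sum_j\mu_j\nabla c_j(x)\|\ge\|\mu\|_1/\kappa$ for every μ supported on $\{j:c_j(x)\ge b_j-1/\kappa\}$.

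Assumptions A2 and A3 are uniform forms of the Mangasarian–Fromovitz and linear independence conditions. When the sets $\mathcal L(b)$ are bounded, each follows from its pointwise form by compactness, for some κ.

## 2.2 Sensitivity maps

Throughout, $0<\varepsilon\le1$.

**Definition 2.1** *A pair $(x,\lambda)$ is an ε-KKT pair at $b$ if $x\in\Omega(b)$, $\lambda\ge0$, and*
$$\Big\|\nabla f(x)+\sum_j\lambda_j\nabla c_j(x)\Big\|\le\varepsilon,\qquad \lambda^T(b-c(x))\le\varepsilon^2 .$$

**Definition 2.2** *An ε-sensitivity map assigns a triple $(x(b),\lambda(b),W(b))$ to each $b\in B$ so that:*

- **(S1)** *$(x(b),\lambda(b))$ is an ε-KKT pair at $b$;*
- **(S2)** *$|W(b)-f(x(b))|\le\varepsilon^2$;*
- **(S3)** *$W$ is Lipschitz, and every Lipschitz path $b:[0,1]\to B$ satisfies*
$$W(b(1))-W(b(0))=-\int_0^1\lambda(b(t))^Tb'(t)\,dt .$$

The multipliers of such a map account for the change in $f(x(b))$ up to $2\varepsilon^2$, however long the path is. Following a branch of local minimizers does not ensure this.

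**Example 2.3** Minimize $z^4/4-z^2/2-yz-2y$ subject to $y\le b$. The KKT points with $y=b$ satisfy $z^3-z=b$ and $\lambda=z+2$. The branch starting from $z=-1$ at $b=0$ ends at $b=2/(3\sqrt3)$. There a descent method moves from $z=-1/\sqrt3$ to $z=2/\sqrt3$. The value falls by $3/4$, and the integral of the multipliers misses all of this amount.

## 2.3 Models and incumbents

Write $c_0=f$, and set
$$\delta=\frac{\varepsilon}{24\kappa^2},\qquad \zeta=\frac{\delta}{8\kappa}.$$

To *build the model at* $a\in\mathbb R^n$ is to obtain the values $c_j(a)$ and vectors $g_j$ with $\|g_j-\nabla c_j(a)\|\le\zeta$, for $0\le j\le m$. This takes one evaluation of the functions and their gradients. Without derivatives, forward differences with step $\zeta/\sqrt n$ achieve it in $n+1$ evaluations.

With $d=x-a$, define the strongly convex functions
$$q_j^a(x)=c_j(a)+g_j^Td+\zeta\|d\|+\|d\|^2 .$$
Assumption A1 gives
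$$c_j(x)+\tfrac12\|d\|^2\le q_j^a(x)\le c_j(x)+\tfrac32\|d\|^2+2\zeta\|d\|.\tag{2}$$
Every subgradient of $q_j^a$ at $x$ lies within $3\|d\|+2\zeta$ of $\nabla c_j(x)$.

For $b\in\mathbb R^m$, the model problem is
$$v_a(b)=\min\{q_0^a(x):q_j^a(x)\le b_j,\ j\in J\},\tag{3}$$
with $v_a(b)=\infty$ if it is infeasible. Otherwise its unique solution is denoted by $x_a(b)$. By (2), this solution belongs to $\Omega(b)$.

**Definition 2.4** *Let $V$ be the finite set of points at which models have been built, and let $W(b)=\min_{a\in V}v_a(b)$. A point $a\in V$ attaining this minimum is an incumbent at $b$.*

## 2.4 Description of an iteration

A progressive barrier has one threshold at a time. The following method keeps all thresholds $b$ available, and a model built for one of them competes at all the others.

> **THE ENVELOPE ALGORITHM**
>
> - **INITIALIZATION:** Build the model at $x_0$ and set $V=\{x_0\}$.
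> - **SEARCH:** Find $b\in B$ and an incumbent $a$ at $b$ with $\|x_a(b)-a\|>\delta$. If there is no such pair, go to OUTPUT.
> - **UPDATE:** Build the model at $x_a(b)$, add this point to $V$, and return to SEARCH.
> - **OUTPUT:** For each $b\in B$, choose an incumbent $a$. Report $x(b)=x_a(b)$, any multiplier $\lambda(b)$ of (3), and $W(b)$.

SEARCH and OUTPUT use only stored models and require no evaluations.

# 3 Convergence analysis

Assumptions A1 and A2 hold throughout this section. We first show that the output is a sensitivity map, and then count the iterations.

## 3.1 Properties of the output

Let $\sigma=1/(48\kappa^2)$.

**Lemma 3.1** *Let $b\in B$. Suppose that $x\in\mathcal L(b)$ is feasible for (3) and that $\|x-a\|\le\delta$. Then some $\tilde x$ satisfies*
$$q_j^a(\tilde x)\le b_j-\sigma\quad(j\in J),\qquad q_0^a(\tilde x)\le q_0^a(x)+4\kappa^2\sigma .$$
*Consequently,*
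$$v_a(b')\le q_0^a(x)+4\kappa^2\|b'-b\|_\infty\quad\text{whenever }\|b'-b\|_\infty\le\sigma.\tag{4}$$

*Proof.* Take $v$ from A2, and set $t=1/(24\kappa)$ and $\tilde x=x+tv$. Then
$$c_j(\tilde x)\le b_j-t/\kappa+t^2/2,\qquad f(\tilde x)\le f(x)+\kappa t+t^2/2 .$$
Since $\|\tilde x-a\|\le2t$ and $\zeta\le t$, each model exceeds its function at $\tilde x$ by at most $10t^2$. The first two claims follow from $12t^2=t/(2\kappa)=\sigma$, $2\kappa t=4\kappa^2\sigma$ and $f(x)\le q_0^a(x)$.

For (4), use the convex combination of $x$ and $\tilde x$ that gives $\tilde x$ the weight $\|b'-b\|_\infty/\sigma$. ■

**Lemma 3.2** *Suppose that $b\in B$, $v_a(b)\le f(x_0)$ and $\|x_a(b)-a\|\le\delta$. Then (3) has a multiplier, and $|v_a(b)-f(x_a(b))|\le\varepsilon^2$. For every multiplier λ, the pair $(x_a(b),\lambda)$ is an ε-KKT pair at $b$, and*
$$v_a(b')\ge v_a(b)-\lambda^T(b'-b)\quad\text{for all }b'.\tag{5}$$

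*Proof.* By (2), the point $x=x_a(b)$ lies in $\mathcal L(b)$. Lemma 3.1 supplies a Slater point $\tilde x$, so multipliers exist. For any multiplier λ and any point $x'$,
$$v_a(b)\le q_0^a(x')+\sum_j\lambda_j\big(q_j^a(x')-b_j\big).$$
This implies (5). Taking $x'=\tilde x$ gives $\|\lambda\|_1\le4\kappa^2$.

The optimality condition of (3) and the subgradient estimate now give
$$\Big\|\nabla f(x)+\sum_j\lambda_j\nabla c_j(x)\Big\|\le(1+4\kappa^2)(3\delta+2\zeta)\le20\kappa^2\delta\le\varepsilon .$$
By (2), $0\le q_j^a(x)-c_j(x)\le2\delta^2$ for $0\le j\le m$. The case $j=0$ is the claim about values. Complementarity in (3) yields $\lambda^T(b-c(x))\le8\kappa^2\delta^2\le\varepsilon^2$. ■

**Theorem 3.3** *Under A1 and A2, the output of the algorithm is an ε-sensitivity map. The function $W$ is nonincreasing in each $b_j$ and is $4\kappa^2$-Lipschitz in the maximum norm.*

*Proof.* We have $W\le v_{x_0}\le f(x_0)$ on $B$. At termination, Lemma 3.2 therefore applies to every incumbent and gives (S1) and (S2). Each $v_a$ is nonincreasing, and hence so is $W$.

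Applying (4) to an incumbent at $b$, with $x=x_a(b)$, gives
$$W(b')\le W(b)+4\kappa^2\|b'-b\|_\infty$$
for all $b,b'\in B$ within distance σ. Since $B$ is convex, the Lipschitz bound follows.

Let $b(\cdot)$ be a Lipschitz path. For $a\in V$, let $S_a$ be the set of $t$ for which $a$ is an incumbent at $b(t)$. All but countably many points of a subset of $\mathbb R$ are limits of that subset from both sides. Thus, for almost every $t$, both $b$ and $W\circ b$ are differentiable at $t$, and $t$ is a two-sided limit of every $S_a$ containing it.

Fix such a $t$, and let $a$ be the incumbent chosen at $b(t)$. For $t'\in S_a$, inequality (5) reads
$$W(b(t'))-W(b(t))\ge-\lambda(b(t))^T\big(b(t')-b(t)\big).$$
Letting $t'\to t$ from each side gives $(W\circ b)'(t)=-\lambda(b(t))^Tb'(t)$. Integration proves (S3). ■

## 3.2 The number of iterations under the Mangasarian–Fromovitz condition

Let $a_i$ be the point added at iteration $i$, and $b^i$ the right-hand side that produced it. By (2) and the definition of an incumbent,
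$$a_i\in\mathcal L(b^i),\qquad f(a_l)\le v_{a_i}(b^l)-\delta^2/2\quad\text{for all }l>i.\tag{6}$$

**Theorem 3.4** *Under A1 and A2, the algorithm stops after at most*
$$\big(1+4\kappa\delta^{-2}\big)\big\lceil16\kappa^2\delta^{-2}\big\rceil^k=O(\varepsilon^{-(2k+2)})$$
*updates.*

*Proof.* Partition $B$ into $\lceil16\kappa^2\delta^{-2}\rceil^k$ equal cubes. Their side is at most $\delta^2/(16\kappa^2)\le\sigma$.

Suppose that $b^i$ and $b^l$ lie in the same cube, with $i<l$. Inequality (4) with $x=a=a_i$ gives $v_{a_i}(b^l)\le f(a_i)+\delta^2/4$. By (6), $f(a_l)\le f(a_i)-\delta^2/4$. All these values lie in an interval of length κ, so each cube is used at most $1+4\kappa\delta^{-2}$ times. ■

## 3.3 The number of iterations under linear independence

Assumption A3 improves (4) to a second-order estimate. Set $M=12\kappa^4$, and identify vectors in the span of $B$ with their first $k$ coordinates.

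**Lemma 3.5** *Suppose that A3 also holds. For $b\in B$ and $a\in\mathcal L(b)$, there is a $\mu\in\mathbb R^k$ with $\|\mu\|_1\le\kappa^2$ such that*
$$v_a(b+\Delta)\le f(a)-\mu^T\Delta+M\|\Delta\|^2+\delta^2/16$$
*whenever $b+\Delta\in B$ and $\|\Delta\|_\infty\le1/(8\kappa^3)$.*

*Proof.* Let $I=\{j:c_j(a)\ge b_j-1/\kappa\}$. For $u\in\mathbb R^I$, let $d=Zu$ be the least-norm solution of $\nabla c_j(a)^Td=u_j$, $j\in I$. The map $Z$ is linear, and it is zero if $I$ is empty. Writing $d=\sum_{j\in I}\nu_j\nabla c_j(a)$, we obtain from A3
$$\|d\|^2=\nu^Tu\le\kappa\|d\|\,\|u\|_\infty .$$
Hence $\|Zu\|\le\kappa\|u\|_\infty$. Define μ by $\mu^T\Delta=-\nabla f(a)^TZ\Delta_I$. Then $\|\mu\|_1\le\kappa^2$.

Put $s=\|\Delta\|_\infty$ and $\theta=4\kappa s(\zeta+\kappa s)$, so that $\theta\le s$. Take $d=Z(\Delta_I-\theta\mathbf 1)$. Then $\|d\|\le2\kappa s$ and $2\zeta\|d\|+\|d\|^2\le\theta$. Therefore
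$$q_j^a(a+d)\le c_j(a)+\nabla c_j(a)^Td+\theta\qquad(0\le j\le m).$$

For $j\in I$, the right side is at most $b_j+\Delta_j$. For $j\in J\setminus I$, it is at most $b_j-1/\kappa+2\kappa^2s+s\le b_j-s$. Thus $a+d$ is feasible for the model problem at $b+\Delta$.

For $j=0$, the right side is at most $f(a)-\mu^T\Delta+2\kappa^2\theta$. Finally,
$$2\kappa^2\theta\le12\kappa^4s^2+4\kappa^2\zeta^2\le M\|\Delta\|^2+\delta^2/16.\qquad■$$

The slope μ can vary greatly between nearby right-hand sides. We therefore group the iterations by a combination of position and slope, as in the approximation of convex bodies [10].

**Theorem 3.6** *Under A1, A2 and A3, the algorithm stops after $O(\varepsilon^{-(k+2)})$ updates. The implied constant depends only on κ and $k$.*

*Proof.* Let $\mu^i$ be given by Lemma 3.5 for $(b^i,a_i)$, and put $r^i=\mu^i+4Mb^i$. These vectors lie in a cube whose size depends only on κ. Partition that cube into $O(\delta^{-k})$ cells of diameter at most δ. Partition $B$ into $O(1)$ cubes of side at most $1/(8\kappa^3)$. Place two iterations in the same class when their vectors $r^i$ share a cell and their vectors $b^i$ share a cube.

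Fix a class and a point $\bar r$ of its cell. For $i$ in this class, define
$$\Psi_i=f(a_i)+\bar r^Tb^i-2M\|b^i\|^2 .$$
Let $i<l$ belong to the class, and put $\Delta=b^l-b^i$. Inequality (6) and Lemma 3.5 give
$$\Psi_l-\Psi_i\le(\bar r-r^i)^T\Delta-M\|\Delta\|^2-\frac{7\delta^2}{16}\le\frac{\delta^2}{4M}-\frac{7\delta^2}{16}\le-\frac{\delta^2}{4}.$$
The numbers $\Psi_i$ lie in an interval whose length depends only on κ and $k$. Each of the $O(\delta^{-k})$ classes therefore contains $O(\delta^{-2})$ iterations. ■

## 3.4 A trade-off curve with jumps

If jumps are tolerated, a whole curve has the same order of cost as one KKT pair.

**Proposition 3.7** *Let $k=1$, and assume A1 and A2. At most $1+2\kappa\delta^{-2}$ models suffice to obtain (S1) and (S2) on $B$, with $W$ nonincreasing and $W'=-\lambda_1$ almost everywhere.*

*Proof.* Start from $b=0$ and $a=x_0$, and maintain $a\in\mathcal L(b)$. Lemma 3.1 with $x=a$ gives Slater's condition for (3) on $[b,1]$. Together with strong convexity, this makes $x_a$ continuous there.

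Let $b^+$ be the first point of $[b,1]$ with $\|x_a(b^+)-a\|\ge\delta$. Report the solution, a multiplier and the value of (3) on $[b,b^+)$. Then replace $(a,b)$ by $(x_a(b^+),b^+)$. If there is no such $b^+$, report on $[b,1]$ and stop.

Each replacement lowers $f(a)$ by at least $\delta^2/2$, which bounds the number of models. Lemma 3.2 gives (S1) and (S2), and (5) gives the derivative of each convex piece almost everywhere. By (2), each change of model lowers the reported value. ■

# 4 Lower bounds

We allow a stronger oracle and ask for less. A *query* at a point returns the germs of $f$ and $c$ there, and hence their values and all derivatives that exist. A *solver* receives $b$ and a random seed, makes queries, and returns a point $x(b)$. A method that computes an entire map and then reads off its entry at $b$ is a special case.

For a given problem and seed, we say that the solver *succeeds with tolerance η* if:

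- each $x(b)$, $b\in B$, belongs to an ε-KKT pair at $b$;
- some continuous function $W$ satisfies $|W(b)-f(x(b))|\le\eta$ on $B$.

The solver need not return $W$ or any multipliers. An ε-sensitivity map yields success with $\eta=\varepsilon^2$.

**Theorem 4.1** *There is an absolute constant $\gamma>0$ with the following property. Let $k\ge1$, $\kappa\ge5k$ and $\varepsilon^2\le\eta\le\gamma$. Suppose that a solver makes at most $Q$ queries when $b=0$.*

*(a) If it succeeds with tolerance η and probability at least $1/2$ on every problem with $k$ bound constraints satisfying A1, A2 and A3, then*
$$Q\ge\gamma\,\varepsilon^{-2}\big(\gamma/\sqrt\eta\big)^k .$$

*(b) If it does so on every problem with $2k$ linear constraints satisfying A1 and A2, then*
$$Q\ge\gamma\,\varepsilon^{-2}(\gamma/\eta)^k .$$

*When $\eta=\varepsilon^2$, problems with $n=O(k\varepsilon^{-4}\log(1/\varepsilon))$ suffice.*

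After a linear term is removed, the KKT values of our problems lie in separated bands. Every band except the lowest is absent at one hidden right-hand side. A continuous selection cannot change bands, so it must use the lowest. Reaching that band requires finding the hidden right-hand sides one after another.

## 4.1 A function with separated bands of stationary values

Fix integers $T,p\ge1$, and put $\rho=p^{-1/2}$. Let $E\subset\mathbb R^k$ consist of $K$ points at mutual distances at least 3. Choose hidden points $e_0,\dots,e_{T-1}\in E$.

The variables are $y\in\mathbb R^k$ and $z\in\mathbb R^N$, where $N=T+TK(p-1)$. The coordinates $z_1,\dots,z_T$ are called *keys*. The remaining coordinates are written $u_i^{\ell,e}$, for $0\le\ell<T$, $e\in E$ and $1\le i<p$. By convention, $u_0^{\ell,e}=2\rho$.

Fix three smooth functions with values in $[0,1]$:

- α is nondecreasing, equals 0 on $(-\infty,1]$, and equals 1 on $[2,\infty)$;
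- β is nondecreasing, with $\beta'=0$ outside $[-3,3]$ and $\beta'\ge1/8$ on $[-2,2]$;
- $\varphi(y)=1-\alpha(2\|y\|)$, which equals 1 for $\|y\|\le1/2$ and 0 for $\|y\|\ge1$.

Let $\omega\in\{0,1\}^T$ have $\ell<T$ ones, and let $j(\omega)$ be the position of its first zero. Define
$$G_\omega(y,z)=-\rho^2\sum_{e\in E}\varphi(y-e)\sum_{i=1}^{p-1}\alpha\Big(\frac{u_{i-1}^{\ell,e}}\rho\Big)\beta\Big(\frac{u_i^{\ell,e}}\rho\Big)-\rho^2\varphi(y-e_\ell)\,\alpha\Big(\frac{u_{p-1}^{\ell,e_\ell}}\rho\Big)\beta\Big(\frac{z_{j(\omega)}}\rho\Big).\tag{7}$$
Thus each $e\in E$ carries a chain of coordinates, and only the chain at $e_\ell$ leads to a key. For $\omega=(1,\dots,1)$, set $G_\omega=0$. Every $G_\omega$ takes values in $[-1,0]$ and is nonincreasing in each coordinate of $z$.

For a key $z_j$, let $\theta_j$ be the projection of $z_j-\rho$ onto $[0,\pi/2]$. Define probabilities
$$P_\omega(z)=\prod_{j:\,\omega_j=1}\sin^2\theta_j\prod_{j:\,\omega_j=0}\cos^2\theta_j .$$
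Let $H$ vanish on $[-\rho,\infty)$ and satisfy $H'(t)=\max(-\rho,t+\rho)$ for $t\le-\rho$. Finally, set
$$g(y,z)=-\sum_{j=1}^T\sin^2\theta_j+\frac18\sum_\omega P_\omega(z)G_\omega(y,z)+\sum_{i=1}^NH(z_i).$$

**Lemma 4.2** *The Lipschitz constant of $\nabla g$, the norm of $\nabla_yg$, and each $|\partial g/\partial z_i|$ are bounded by an absolute constant $C_0$. Moreover, $g\ge-T-1$ and $z^T\nabla_zg\ge-3C_0N$.*

*Proof.* Near any $y$, at most one $e$ contributes to (7). Its chain has at most $p$ partial derivatives, each $O(\rho)$, and a tridiagonal Hessian with bounded entries. Hence $G_\omega$, its gradient and its Hessian are bounded in norm by absolute constants.

Let $\psi=\bigotimes_j(\cos\theta_j,\sin\theta_j)$, a unit vector indexed by ω. With $G=\operatorname{diag}(G_\omega)$, we have $\sum_\omega P_\omega G_\omega=\psi^TG\psi$.

Along a line of unit speed, θ is piecewise affine with $\|\theta'\|\le1$. The vectors obtained from ψ by differentiating distinct subsets of its factors once are orthonormal. On each piece, therefore,
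$$\|\psi'\|\le1,\qquad\|\psi''\|^2=\|\theta'\|^4+4\sum_{i<j}(\theta_i'\theta_j')^2\le3 .$$
The first two derivatives of $\psi^TG\psi$ are thus bounded on each piece by absolute constants.

The function $\sin^2\theta_j$ is continuously differentiable in $z_j$, with 2-Lipschitz derivative $\sin2\theta_j$. So $\psi^TG\psi$ is $C^1$ across the pieces. The other two sums in $g$ are separable, and the derivative bounds follow. The bound $g\ge-T-1$ follows from $H\ge0$.

With the $G_\omega$ held fixed, the derivative of $\sum P_\omega G_\omega$ with respect to $\sin^2\theta_j$ is a difference of two averages of numbers in $[-1,0]$. Therefore
$$\frac{\partial g}{\partial z_i}\le-\frac78\sin2\theta_i+\frac18\sum_\omega P_\omega\frac{\partial G_\omega}{\partial z_i}+H'(z_i),\tag{8}$$
where the first term is present only for keys. Every term on the right is nonpositive. The partial derivative also vanishes for $z_i\ge3$. Hence $z_i\,\partial g/\partial z_i\ge-3C_0$ for every $i$. ■

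**Lemma 4.3** *If $\|\nabla_zg(y,z)\|\le\rho/100$, there is an $\ell\in\{0,\dots,T\}$ with $|g(y,z)+\ell|\le1/5$ such that:*

- *if $\ell<T$, then $\|y-e_\ell\|>1/2$;*
- *if $\ell=T$, then $z_T>\rho$.*

*Proof.* Since the terms in (8) have the same sign, $\sum_j\sin^22\theta_j\le\rho^2/5000$. Obtain ω by rounding each $\sin^2\theta_j$ to a nearest integer, and let ℓ be its number of ones. From $\min(\sin^2\theta,\cos^2\theta)\le\frac12\sin^22\theta$, we get
$$\sum_j|\sin^2\theta_j-\omega_j|\le10^{-4}\rho^2,\qquad P_\omega\ge0.99 .$$
Similarly, $\sum_iH'(z_i)^2\le10^{-4}\rho^2$. Thus every coordinate exceeds $-2\rho$, and $\sum_iH(z_i)\le10^{-4}\rho^2$. These estimates give $|g+\ell|\le1/5$. If $\ell=T$, then $\theta_T>0$ and so $z_T>\rho$.

Suppose that $\ell<T$ and $\|y-e_\ell\|\le1/2$. For $j=j(\omega)$ we have $\sin\theta_j\le\rho/100$, and hence $z_j\le2\rho$. Consider the first entry that is at most $2\rho$ in the list
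$$u_1^{\ell,e_\ell},\dots,u_{p-1}^{\ell,e_\ell},z_j .$$
It lies in $[-2\rho,2\rho]$, and the factor α of its predecessor equals 1. The corresponding partial derivative of $G_\omega$ is at most $-\rho/8$. By (8), that of $g$ is at most $-0.99\rho/64<-\rho/100$, a contradiction. ■

## 4.2 The cost of reaching the lowest band

Let $U\in\mathbb R^{D\times N}$ have orthonormal columns. Set $R=C_1N/\rho$, where $C_1$ is a sufficiently large absolute constant. For $\xi\in\mathbb R^D$, define
$$F(y,\xi)=\chi(\|\xi\|/R)\,g(y,U^T\xi)+\tfrac12\max(\|\xi\|-R,0)^2,$$
where $\chi(t)=1-\alpha(t-1)$ equals 1 for $t\le2$ and 0 for $t\ge3$. We continue to write $z=U^T\xi$.

**Lemma 4.4** *There is an absolute constant $\Lambda\ge1$ such that $\nabla F$ is Λ-Lipschitz and $\|\nabla_yF\|\le\Lambda$. Also, $F\ge-T-1$ and $F(0,0)\le0$. If $\|\nabla_\xi F\|\le\rho/400$, then $\|\xi\|<2R$, the conclusions of Lemma 4.3 hold, and $|F+\ell|\le1/4$.*

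*Proof.* For $\|\xi\|\le3R$, we have $|g|=O(\sqrt NR)$ and $\|\nabla g\|=O(\sqrt N)$. The cutoff therefore adds only $O(\sqrt N/R)$ to the bound on second derivatives. The claims about Λ and the values follow.

The first term of $F$ has gradient $O(\sqrt N)$. The second has gradient of norm at least $R$ when $\|\xi\|\ge2R$. So a small gradient forces $\|\xi\|<2R$.

In that region, let $t=\max(\|\xi\|-R,0)$. If $t>0$, the inner product of $\nabla_\xi F$ with $\xi/\|\xi\|$ and Lemma 4.2 give
$$t\le\rho/400+3C_0N/R\le\rho/200 .$$
In all cases $\|\nabla_zg\|\le\rho/400+t\le\rho/100$, and $|F-g|=t^2/2<1/20$. ■

Put $Q_0=pTK/16$, and take
$$D=N+\big\lceil18R^2\rho^{-2}\log\big(16N(Q_0+1)\big)\big\rceil.\tag{9}$$

**Lemma 4.5** *Draw $U$ and $e_0,\dots,e_{T-1}$ independently and uniformly. A method making at most $Q_0$ queries to $F$ returns a point with $\|\xi\|\le3R$ and $z_T>\rho$ with probability at most $3/8$.*

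*Proof.* Fix the method's seed.

*Unlocking coordinates.* Alongside the run, maintain a level ℓ, initially 0, and a set of unlocked coordinates of $z$, initially empty. A query at level $\ell<T$ *probes* $e\in E$ if $\|y-e\|\le1$. It probes at most one point.

For $i<p$, the $i$th probe of $e$ at level ℓ unlocks $u_i^{\ell,e}$. The $p$th probe *tests* $e$, which means that we announce whether $e=e_\ell$. After a positive test, we unlock $z_{\ell+1}$ and all coordinates $u_i^{\ell,e'}$, and increase the level by one.

Call a query *regular* if $\|\xi\|>3R$, or if $|z_i|<\rho$ for every coordinate that was locked before the query.

*Answers to regular queries.* We claim that these answers are determined by the announcements and the columns of $U$ that are unlocked after the query. This is clear if $\|\xi\|>3R$ or $\ell=T$.

Otherwise, near the query, $H$ vanishes on the locked coordinates and $\theta_j=0$ for $j>\ell$. Only patterns ω supported on the first ℓ keys contribute. If ω has fewer than ℓ ones, then $G_\omega$ involves only unlocked coordinates and a hidden point already announced.

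For the remaining pattern, only the probed point $e$ can contribute to (7). A term of its chain vanishes near the query if the argument of its factor α was locked. Hence the $i$th probe involves only the first $i$ terms. The last term of (7) can appear only once $e$ has been tested. This proves the claim.

*An ideal run.* Answer every query by the rule just described, whether or not it is regular. The real and ideal runs agree up to the first irregular query.

Condition on the information released during the ideal run. Each locked column is then uniform on the unit sphere of the orthogonal complement of the unlocked columns. That space has dimension at least $D-N$. For a query with $\|\xi\|\le3R$, the standard spherical cap bound gives
$$\Pr(|z_i|\ge\rho)\le2\exp\Big(-\frac{(D-N)\rho^2}{18R^2}\Big)$$
for each locked coordinate. By (9) and a union bound, all queries and the output are regular with probability at least $7/8$.

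*Counting tests.* In the ideal run, fix $U$ and $e_0,\dots,e_{\ell-1}$. As long as its tests at level ℓ are negative, the method tests points in an order that does not depend on $e_\ell$. Extend this order to all of $E$, and let $X_\ell$ be the rank of $e_\ell$. Then $X_\ell$ is uniform on $\{1,\dots,K\}$.

Unlocking $z_T$ takes at least $p\sum_\ell X_\ell$ queries. If this number is at most $Q_0$, then at least half of the $X_\ell$ are at most $K/8$. The expected number of such indices is at most $T/8$, so this has probability at most $1/4$.

A regular output with $\|\xi\|\le3R$ and $z_T$ locked has $z_T<\rho$. The probability in the statement is therefore at most $1/8+1/4$. ■

## 4.3 Two linearly constrained problems

*Proof of Theorem 4.1.* Set
$$w=400\Lambda\sqrt\eta,\qquad p=\lfloor\eta/\varepsilon^2\rfloor,\qquad T=\lfloor w^{-2}\rfloor .$$
Then $w\ge400\varepsilon$, and $w\le1/2$ if γ is small enough. Define
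$$F_w(y,\xi)=\frac{w^2}{\Lambda}F(y/w,\xi/w).$$
This function has a 1-Lipschitz gradient and satisfies $F_w\ge-2$ and $\|\nabla_yF_w\|\le w$.

In both problems below, $x_0=0$ and ξ is unconstrained. At an ε-KKT pair, $\|\nabla_\xi F\|\le\Lambda\varepsilon/w\le\rho/400$ at the point $(y/w,\xi/w)$. Thus Lemma 4.4 applies there.

*Problem (a).* Take $E=3\mathbb Z^k\cap[0,1/w]^k$, so that $K\ge(3w)^{-k}$. Consider
$$\min_{y,\xi}\ F_w(y,\xi)-2w\sum_jy_j\qquad\text{s.t.}\quad y_j\le b_j\quad(1\le j\le k).$$
At an ε-KKT pair, $\lambda_j\ge w-\varepsilon\ge w/2$. Complementarity then gives $\|b-y\|_1\le2\varepsilon^2/w$. With $Y(b)=b/w$ and $A(b)=2w\sum_jb_j$, it follows that
$$\|y/w-Y(b)\|\le\tfrac12,\qquad|f(x)+A(b)-F_w(y,\xi)|\le4\varepsilon^2.\tag{10}$$

*Problem (b).* Take $E=3\mathbb Z^k\cap[0,1/(4w^2)]^k$, so that $K\ge(12w^2)^{-k}$. Consider
$$\min_{y,s,\xi}\ F_w(y,\xi)-2\sum_js_j\qquad\text{s.t.}\quad s_j+2wy_j\le b_j,\quad s_j-2wy_j\le0\quad(1\le j\le k).$$
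The two multipliers of the $j$th pair of constraints satisfy
$$|\lambda_j+\lambda_j'-2|\le\varepsilon,\qquad|\lambda_j-\lambda_j'|\le\frac{w+\varepsilon}{2w}\le\frac34 .$$
Both are therefore at least $1/2$, and the slacks of all constraints total at most $2\varepsilon^2$. The two slacks of the $j$th pair have sum $b_j-2s_j$ and difference $b_j-4wy_j$. Hence (10) holds with $Y(b)=b/(4w^2)$ and $A(b)=\sum_jb_j$.

*The assumptions.* In both problems, the linear part of $f$ is at least $-k$ on $\Omega(b)$. So $f\ge-k-2$ there, while $f(0)\le0$.

On $\mathcal L(b)$ we have $F_w\le k$. A function with a 1-Lipschitz gradient satisfies $\|\nabla F_w\|^2\le2(F_w-\inf F_w)$. It follows that $\|\nabla f\|\le\sqrt{2k+4}+2\sqrt k\le5k$ on $\mathcal L(b)$. The constraint gradients have norm at most 2, so A1 holds.

For A2, use the direction $-\mathbf 1/\sqrt k$ in the variables $y$ for (a), and in the variables $s$ for (b). In (a) the constraint gradients are orthonormal, so A3 holds too.

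*Success forces the lowest band.* Suppose that the solver succeeds. Let $\ell(b)$ be the integer that Lemma 4.4 assigns to $x(b)$. By (10),
$$\Big|\frac\Lambda{w^2}\big(W(b)+A(b)\big)+\ell(b)\Big|\le\frac14+\frac{\Lambda(\eta+4\varepsilon^2)}{w^2}\le\frac13 .$$
Since $W+A$ is continuous and $B$ is connected, $\ell(b)$ equals a constant ℓ.

If $\ell<T$, choose $b\in B$ with $Y(b)=e_\ell$. Then (10) contradicts Lemma 4.3. Hence $\ell=T$. In particular, the rescaled output for $b=0$ has $\|\xi\|<2R$ and $z_T>\rho$.

*Conclusion.* A query to either problem can be answered by one query to $F$. If $Q\le Q_0$, Lemma 4.5 bounds the success probability, averaged over the random problems, by $3/8$. Therefore
$$Q>\frac{pTK}{16}\ge\frac{K}{64(400\Lambda)^2\varepsilon^2}.$$
The two estimates of $K$ give (a) and (b).

When $\eta=\varepsilon^2$, we have $p=1$, $N=T\le\varepsilon^{-2}$ and $\log K=O(k\log(1/\varepsilon))$. The bound on $n$ then follows from (9). ■

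## 4.4 A hierarchy of complexity results

Fix $k\ge1$ and $\kappa\ge5k$, and let $\varepsilon\to0$. The following are worst-case numbers of gradient evaluations over all $n$ and $m$. They hold both for deterministic methods and for randomized methods that succeed with probability at least $1/2$.

| | Task | Assumptions | Cost |
|---|---|---|---|
| i | One ε-KKT pair | A1, A2, with or without A3 | $\Theta(\varepsilon^{-2})$ |
| ii | A monotone curve with jumps, $k=1$ | A1, A2, with or without A3 | $\Theta(\varepsilon^{-2})$ |
| iii | An ε-sensitivity map | A1, A2, A3 | $\Theta(\varepsilon^{-(k+2)})$ |
| iv | An ε-sensitivity map | A1, A2 | $\Theta(\varepsilon^{-(2k+2)})$ |

The upper bounds in i and ii follow from Proposition 3.7. Their lower bounds follow by adding an inactive constraint to the problems of [7]. That paper proves that randomized methods need $\Omega(\varepsilon^{-2})$ evaluations to reach $\|\nabla f\|\le\varepsilon$ in high dimension, for a 1-Lipschitz gradient and unit initial gap. Lines iii and iv combine Theorems 3.3, 3.4, 3.6 and 4.1.

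Finally, fix $\varepsilon=\gamma/2$ and $\eta=\varepsilon^2$ in Theorem 4.1(a), taking $\gamma\le1$. The problems then have $n=O(k)$ variables and only bound constraints. Any solver whose values are within η of a continuous function of the bounds needs $\Omega(2^k)$ queries on the nominal problem alone.

# 5 Discussion

The observation in [1] that infeasible points carry sensitivity information can be turned into a guarantee for smooth problems, without global optimization. The guarantee costs more than solving the nominal problem. The lower bounds apply to any method in the query model, including one with a progressive barrier. For $k=1$, problem (a) has violation function $h=\max(y,0)^2$, and its right-hand side $b$ corresponds to the threshold $h^{\max}=b^2$.

The two constraint qualifications give the same exponent for one KKT pair and different exponents for sensitivity. Problem (b) shows why. With nearly parallel constraints, a change of order $\varepsilon^2$ in $b$ moves the solution by order ε, so many more right-hand sides must be examined.

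The results have several limits:

- The function $W$ describes the computed KKT points and need not be the global value function.
- We count only evaluations. SEARCH is a global computation on explicit models, and we do not bound its arithmetic cost.
- The lower bounds use high dimension. They do not show that the factor $n+1$ in the derivative-free version is necessary.
- For tolerances η of larger order than $\varepsilon^2$, we prove lower bounds without matching upper bounds.
- The upper bounds do not cover the merely Lipschitz functions, yes-no constraints and infeasible starting points allowed in [1].
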